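# Nearest Neighbor Opinion Dynamics Learns the Bayes-Optimal Ranking in Large One-Factor Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papachristou and Fotakis predict the interests of social network users by repeatedly replacing each user's estimated interest vector with the mean of its $k$ nearest neighbors. We prove that this rule learns even when the initial neighbors are almost unrelated to the true interests. We assume that the interests of $n$ users lie in an unknown subspace of fixed dimension and are observed in isotropic Gaussian noise in $\mathbb R^d$, where $d\to\infty$, $n\le d^{\log d}$ and $\min\{d^6\sqrt n,\,d^{2\log\log d}\}\le k\le n/d$.

Suppose there is one bounded latent factor, spread over many labels, with any fixed positive signal-to-noise ratio. Then the AUC stays at chance level for $\log_3\log d+O(1)$ rounds, rises to the Bayes-optimal value within two rounds, and stays there until round $d^{1/5}$. For a fixed finite configuration of communities, scaled to separation at least $d^{\varepsilon}$, the rule separates all users correctly in a constant number of rounds and keeps them separated forever. Both results follow from a finite-sample theorem: in its early rounds, the dynamics cubes the covariance matrix of the signal at every step, up to rescaling.

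> *"Iron sharpeneth iron."* (Proverbs 27:17)

## 1 Introduction

People tend to listen to those who resemble them. This tendency, *homophily*, drives coevolutionary models of opinion formation, in which the network is rebuilt from the current opinions [2, 3]. Papachristou and Fotakis [1] turned it into a prediction method. Each user starts from a rough estimate of her interests, obtained from the influencers she follows. The estimates are then refined by the mean-field equations of their *Nearest Neighbor Influence Model* (NNIM), in which everyone repeatedly moves to the mean of her $k$ nearest neighbors. In their experiments this improves the all-label AUC-ROC of the initial estimates. Their theory concerns convergence and does not address accuracy.

It is not clear why the method should help. Suppose that each of the $d$ coordinates carries unit noise, and that true interest vectors are at distance about $\Delta$. The interests contribute $\Delta^2$ to a squared distance whose random fluctuation has order $\sqrt d$. For $\Delta\ll d^{1/4}$, the nearest neighbors are therefore chosen almost entirely by the noise. Later rounds reuse the same data, so they might only reinforce these accidental similarities.

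**Approach and Contribution.** We analyze the unmodified rule for low-dimensional interests in isotropic Gaussian noise, in the large-population regime (R) of Section 2.

1. With one latent factor of any fixed strength, spread over many labels, the dynamics ranks users as well as an oracle that knows the model. The AUC jumps from $1/2$ to its optimum in a window of two rounds, which we locate exactly (Theorem 1).
2. A fixed configuration of communities is recovered exactly and permanently at separation $d^\varepsilon$, for any fixed $\varepsilon>0$ (Theorem 2).
3. The cause is that the early rounds perform a cubic power iteration. We describe the position of every user throughout this phase (Theorem 3).

The main difficulty is that the rule is discontinuous and acts on its own output for an unbounded number of rounds. A direct perturbation bound loses a power of $d$ per round, and so needs superpolynomially many users. We show that, for all but a few users, the large part of the error is a common translation and dilation. Such maps do not change anyone's neighbors, so polynomially many users suffice.

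### 1.1 Related Work

**Opinion dynamics** with state-dependent neighbors has mostly been studied through its equilibria and convergence [2, 3, 4]. Convergence can fail when influence is asymmetric [5]. Golub and Jackson [6] determine when averaging on a fixed network learns one common truth. Here each user has her own truth, and the network is built from the noisy opinions. We do not use the finite-time convergence statement of [1], which fails as written: with $k=2$ and opinions $0,0,1$, the third opinion is $2^{-t}$ at time $t$.

**Blurring mean shift** [7] is the kernel analogue of the rule. The closest precedent for our mechanism is due to Carreira-Perpiñán [8]. He showed that a Gaussian kernel shrinks an exactly Gaussian population cubically along each principal axis. The cubic effect is his observation. We establish it for hard neighborhoods, finite samples and growing dimension, and derive its statistical consequences. His survey [9] names breakdown in high dimension as the main drawback of mean shift.

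**Denoising by local averaging** was analyzed at high noise by Shen et al. [10], for two rounds with tuned radii and fresh samples. Their bound on the distance to the signal manifold is free of the ambient dimension, but their bound for estimating an individual signal grows like $d^{1/4}$. Recent work relates softmax attention to Bayesian denoising [11, 12]. We know of no earlier optimality theorem for iterated $k$-nearest-neighbor averaging.

**Mixture learning** by comparing distances uses separation of order $d^{1/4}$ [13, 14], and spectral projection removes this dependence on $d$ [15]. Two known high-dimensional effects guide our proof: kernels act almost linearly [16], and points near the mean become hubs of the neighbor graph [17].

## 2 The Model

There are $n$ users with vectors $\phi_u^{(t)}\in\mathbb R^d$, one coordinate per label. Let $K^{(t)}(u)$ be the $k$ users nearest to $u$ in Euclidean distance, including $u$, with ties broken arbitrarily. The inference rule of [1], without its optional PCA step or regularization, is

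$$\phi_u^{(t+1)}=\frac1k\sum_{v\in K^{(t)}(u)}\phi_v^{(t)}. \tag{1}$$

The true interests $p_u$ and the initial estimates are

$$p_u=\bar p+\sigma\Delta z_u,\qquad \phi_u^{(0)}=p_u+\sigma g_u,\qquad g_u\sim N(0,I_d).$$

All $z_u$ and $g_u$ are independent. The $z_u$ lie in a subspace $V$ of fixed dimension $r$. In an orthonormal basis of $V$ they share a fixed law that is bounded, centered and has nonsingular covariance. The signal strength $\Delta$ is bounded below by a positive constant. Throughout, logarithms are natural unless a base is shown, $d\to\infty$, and

$$\min\{d^6\sqrt n,\ d^{2\log\log d}\}\le k\le n/d,\qquad n\le d^{\log d}. \tag{R}$$

This allows $n=d^{14}$ with $k=d^{13}$. It also allows the choice $k=\lceil\sqrt n\rceil$ of [1] when $d^{4\log\log d}\le n\le d^{\log d}$.

Put $\Sigma=I_V+\Delta^2\operatorname{Cov}(z)$, $\theta=\|\Sigma\|>1$ and $\theta_t=\theta^{3^t}$. For a fixed $\delta\in(0,0.01]$, define the *critical round*

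$$t_*=\min\{t\ge0:\theta_t>d^{1/2-\delta}\}.$$

### 2.1 Learning through Nearest Neighbor Averaging

Suppose first that $V$ is spanned by a unit vector $e$. For a label $i$ with $e_i\ne0$, consider the pairs with $p_{ui}>p_{vi}$. Let $\mathrm{AUC}_i(\phi)$ be the fraction of them with $\phi_{ui}>\phi_{vi}$, counting ties as one half. For two-valued $z$ this is the usual AUC-ROC. Set $\mathrm{AUC}=\sum_ie_i^2\,\mathrm{AUC}_i$, which is the macro-average when all labels are equally informative. With $z,z'$ independent and $\Phi$ the standard normal distribution function, let

$$\mathrm{AUC}^*=\mathbb E\big[\Phi(\Delta|z-z'|/\sqrt2)\ \big|\ z\ne z'\big].$$

**Theorem 1 (Optimal ranking).** *Assume (R), $r=1$, $\|e\|_\infty\le d^{-1/3}$, and that $\Delta>0$ is fixed. Take $\delta=0.01$, so that $t_*=\log_3\log d+O(1)$. Then, in probability,*

$$\max_{t<t_*}\Big|\mathrm{AUC}(\phi^{(t)})-\tfrac12\Big|\to0,\qquad \max_{t_*<t\le d^{1/5}}\Big|\mathrm{AUC}(\phi^{(t)})-\mathrm{AUC}^*\Big|\to0 .$$

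*No estimator based on $\phi^{(0)}$ has expected AUC above $\mathrm{AUC}^*+o(1)$, even if it knows $\bar p,\sigma,\Delta,e$ and the law of $z$.*

When $z$ takes finitely many values, a *community* consists of all users with a given value. We write w.h.p. for "with probability tending to one".

**Theorem 2 (Permanent exact recovery).** *Assume (R), that $z$ takes finitely many values, and that $\Delta\ge d^\varepsilon$ for a fixed $\varepsilon>0$. There is a constant $T$ such that w.h.p. the following hold uniformly for all $t\ge T$. Every $K^{(t)}(u)$ lies in the community of $u$. The largest distance within a community is $o(1)$ times the smallest distance between communities.*

To describe the mechanism, let $D=d-r$ and write

$$(\phi_u^{(0)}-\bar p)/\sigma=y_u+(\sqrt D+h_u)\,\omega_u,$$

where $y_u\in V$, $\omega_u$ is a unit vector in $V^\perp$, and $\sqrt D+h_u>0$. The variables $y_u,h_u,\omega_u$ are independent, $\omega_u$ is uniform, and $\operatorname{Cov}(y_u)=\Sigma$. Let $M_t=\Sigma^{(3^t-1)/2}$, so that $\operatorname{Cov}(M_ty_u)=\Sigma^{3^t}$. A *homothety* is a translation composed with a positive scaling.

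**Theorem 3 (Cubic law).** *Assume (R). W.h.p., for every $t\le t_*$ there are a homothety $\Psi_t$ and a number $\kappa_t\in[0,1]$ such that, for every user $u$,*

$$\Psi_t(\phi_u^{(t)})=M_ty_u+(\sqrt D+\kappa_th_u)\,\omega_u+R_u.$$

*Here $|R_u|\le d^{-1/2+o(1)}\theta_t^{5/6}$, and the component of $R_u$ in $V^\perp$ has norm at most $d^{-1/2+o(1)}\theta_t^{2/3}$. At $t=0$ we have $R_u=0$.*

The proofs are in Appendix A. We first solve a system in which the directions $\omega_u$ are averaged out. We then show that (1) follows this system. The critical round is handled by a separate monotonicity argument.

**Scale.** Before the critical round, the configuration shrinks by a factor $d^{-1/2+o(1)}$ per step. The dynamics thus learns orderings and groups, and does not return the numerical values $p_u$. A stopping tolerance should be measured relative to the current spread.

## 3 Discussion & Conclusion

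In this model, users who only imitate their apparent neighbors jointly extract a principal component. Each neighborhood has a slight bias toward the user's true interests. Averaging turns that bias into a stronger signal, which improves the next choice of neighbors. By Theorem 1, the AUC shows none of this progress until the critical round.

The results concern the deterministic rule (1) and isotropic Gaussian noise. They do not cover binary observations, the stochastic NNIM, or $k$ of order $\log n$. The population sizes in (R) are far larger than explicit PCA needs, and we have not optimized the exponents. It remains open whether nearly linear sample size suffices, and whether the ranking in Theorem 1 survives for all time.

## References

[1] M. Papachristou and D. Fotakis. Stochastic opinion dynamics for interest prediction in social networks. arXiv:2107.03449, 2021.

[2] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS*, 2002.

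[3] K. Bhawalkar, S. Gollapudi and K. Munagala. Coevolutionary opinion formation games. *STOC*, 2013.

[4] W. S. Rossi and P. Frasca. Asynchronous opinion dynamics on the $k$-nearest-neighbors graph. arXiv:1803.07401, 2018.

[5] S. R. Etesami and B. Touri. Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783, 2026.

[6] B. Golub and M. O. Jackson. Naïve learning in social networks and the wisdom of crowds. *AEJ: Microeconomics*, 2010.

[7] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory*, 1975.

[8] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. *ICML*, 2006.

[9] M. Á. Carreira-Perpiñán. A review of mean-shift algorithms for clustering. arXiv:1503.00687, 2015.

[10] Y. Shen, S. Wang, A. Lamy, M. Avagyan and J. Wright. Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761, 2025.

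[11] M. Smart, S. Ganguly, N. Metya, A. V. Morozov and A. M. Sengupta. Attention as in-context empirical Bayes: a two-stage view via particle dynamics. arXiv:2605.29351, 2026.

[12] S. Gabet, E. Boursier and C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.

[13] S. Dasgupta and L. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.

[14] S. Arora and R. Kannan. Learning mixtures of arbitrary Gaussians. *STOC*, 2001.

[15] S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.*, 2004.

[16] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.

[17] M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

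[19] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

## Appendix A. Theoretical Properties of the Dynamics

**Conventions.** Rule (1) commutes with homotheties, so take $\bar p=0$ and $\sigma=1$. Let $L=\log n$. By (R), $L\le\log^2d$ and $k\ge d^{13}$. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le L^CB$. The constants $c,C>0$ never depend on the round. Since $t_*\le\log_3\log d+O(1)$, we have $L^{Ct_*}=d^{o(1)}$. Concentration bounds are applied with failure probability $n^{-C}$ for a large $C$, which permits union bounds over polynomially many events.

Let $Z_{uv}=\sqrt D\langle\omega_u,\omega_v\rangle$. For $v\ne u$ it is distributed as a variable $Z$ of variance one with log-concave density $q(a)\propto(1-a^2/D)_+^{(D-3)/2}$. Put

$$Q(a)=\Pr[Z\ge a],\qquad J(a)=\mathbb E[Z\mathbf 1\{Z\ge a\}]=\frac{D-a^2}{D-1}\,q(a).$$

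Then $J'=-aq$. For $|a|=O(L)$ we have $|q'|\le CLq$, and hence $q\le CLQ$.

**Four basic facts.**

*(F1)* W.h.p., for all $u\ne v$, we have $|y_u|\le L\sqrt\theta$, $|h_u|\le L/2$, $|Z_{uv}|\le L$ and $\|\sqrt D\omega_u\|_\infty\le L$. These are sub-Gaussian tail bounds.

*(F2)* An $N\times D$ matrix with independent rows $\sqrt D\omega_v$ has norm at most $\sqrt N+C(\sqrt D+x)$ with probability at least $1-2e^{-x^2}$ [18, Theorem 4.6.1]. By a union bound, w.h.p. every set $S$ of users and every unit vector $\zeta$ satisfy

$$\sum_{v\in S}\langle\zeta,\sqrt D\omega_v\rangle^2\le C(D+L|S|).$$

Thus fewer than $D$ users have $|\langle\zeta,\sqrt D\omega_v\rangle|>L$. Moreover,

$$\Big|\sum_v\alpha_v\sqrt D\omega_v\Big|\lesssim D+\sum_v|\alpha_v|\qquad\text{whenever all }|\alpha_v|\le1. \tag{2}$$

For $\alpha_v\in\{0,\pm1\}$ this follows from Cauchy–Schwarz, and the general case follows by convexity.

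*(F3)* Let $N$ consist of $k$ users with the highest values of some score, and let $N^\circ$ be a superlevel set of that score. These two sets are nested. Hence every set $N'$ satisfies

$$|N\triangle N'|\le2|N^\circ\triangle N'|+\big||N'|-k\big|.$$

*(F4)* The density of $h_u$ has the form $e^{-U}$ with $U''\ge1$. Any such density has variance at most one [19]. So for $\kappa\in[0,1]$ and independent $h,Z$, the variable $\kappa h-Z$ is log-concave with variance at most two. Its distribution function $F_\kappa$ is log-concave, and by Chebyshev's inequality it rises from $1/2$ to $3/4$ over a bounded interval. Therefore $F_\kappa'\ge cF_\kappa$ wherever $F_\kappa\le1/2$.

**The averaged system.** Its state is $\bar x_u=\bar y_u+\rho_u\omega_u$, with $\bar y_u\in V$ and $\rho_u=\sqrt D+\bar h_u$. Initially $(\bar y_u,\bar h_u)=(y_u,h_u)$. Define

$$a_{uv}=\frac D{\rho_u\rho_v}\Big(b_u+\frac{|\bar y_u-\bar y_v|^2+\rho_v^2-D}{2\sqrt D}\Big),$$

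where $b_u$ is chosen so that $\sum_vQ(a_{uv})=k$. The set $\{v:Z_{uv}\ge a_{uv}\}$ consists of the users in a ball around $\bar x_u$. Averaging over independent directions $\omega_v$ gives

$$\hat x_u=\hat y_u+\hat\rho_u\omega_u,\qquad \hat y_u=\frac1k\sum_vQ(a_{uv})\bar y_v,\qquad \hat\rho_u=\frac1k\sum_vJ(a_{uv})\frac{\rho_v}{\sqrt D}.$$

Define the same quantities for a fictitious user $0$ with $\bar y_0=0$ and $\bar h_0=0$, who is left out of all sums. The next state is

$$(\bar y_u',\bar h_u')=\frac{\sqrt D}{\hat\rho_0}\,(\hat y_u-\hat y_0,\ \hat\rho_u-\hat\rho_0).$$

Thus $\bar x'$ is the image of $\hat x$ under a homothety. The variables $\bar y_u,\bar h_u,a_{uv}$ never depend on the directions $\omega$. In round $t<t_*$ write

$$a_v=a_{0v},\qquad \tau=\frac1k\sum_vq(a_v),\qquad s=\theta_t/\sqrt D\le2d^{-\delta}.$$

**Lemma 1 (Weighted moments).** *W.h.p. the following holds for all $\kappa\in[0,1]$ and $|b|\le2L$ with $k/2\le\sum_vQ(b+\kappa h_v)\le2k$. The weights $q(b+\kappa h_v)$ sum to at least $ck$. The weighted covariance of $(y_v/\sqrt\theta,h_v)$ is within $1/d$ of $\operatorname{diag}(\Sigma/\theta,\varsigma)$ for some $\varsigma\in[0,1]$.*

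*Proof.* Consider the sum of $Q(b+\kappa h_v)$, and the sums of $q(b+\kappa h_v)$ times a monomial of degree at most two in $(y_v/\sqrt\theta,h_v)$. Truncating to the range in (F1) changes their means by at most $ne^{-cL^2}$. Each term is then $\tilde O(Q(b+\kappa h_v))$, and $\mathbb EQ(b+\kappa h)=F_\kappa(-b)$.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $(b,\kappa)$. Each sum is within $\tilde O(1+\sqrt{nF_\kappa(-b)})$ of its mean. Hence $k/3\le nF_\kappa(-b)\le3k$, and the deviations are $\tilde O(\sqrt k)$. The mean total weight is $nF_\kappa'(-b)\ge ck$ by (F4).

Under the weighted population law, $y$ keeps its distribution and remains independent of $h$. The weight is log-concave, so it preserves the condition $U''\ge1$. Thus $h$ still has variance at most one. ∎

**Lemma 2 (Cubic law for the averaged system).** *W.h.p., for each $t\le t_*$ there is $\kappa_t\in[0,1]$ such that, for all $u$,*

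$$|\bar y_u-M_ty_u|\le L^{Ct}\theta_t^{5/6}/\sqrt D,\qquad |\bar h_u-\kappa_th_u|\le L^{Ct}\theta_t^{2/3}/\sqrt D.$$

*For $t<t_*$ we also have $|a_{uv}|\le3L$, $a_{uv}=a_v+\tilde O(s)$ and $|\bar y'_u|+|\bar h'_u|\lesssim\theta_t^{3/2}$. Both $\tau$ and $\hat\rho_0$ lie between $c$ and $CL$.*

*Proof.* We use induction, starting from $\kappa_0=1$. Let $t<t_*$ and $\eta=L^{Ct}s\le d^{-\delta/2}$. The two errors in the statement are at most $\eta\sqrt{\theta_t}$ and $\eta$. In particular $|\bar y_u|\lesssim\sqrt{\theta_t}$ and $|\bar h_u|\le L/2+1$.

Taking $b_u=-L$ would make $\sum_vQ(a_{uv})\ge n/2$, and taking $b_u=2L$ would make it less than one. So $-L\le b_u\le2L$ and $|a_{uv}|\le3L$. Also

$$a_v=b_0+\bar h_v+\tilde O(s)=b_0+\kappa_th_v+\tilde O(\eta).$$

Replacing $a_v$ by $b_0+\kappa_th_v$ changes $Q$ and $q$ by factors $1+\tilde O(\eta)$. Hence Lemma 1 applies and gives $\tau\ge c$. The bound $q\le CLQ$ gives $\tau\le CL$, and the formula for $J$ gives $\hat\rho_0=\tau(1+\tilde O(s))$.

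With $b_0$ in place of $b_u$, every $a_{uv}$ would be within $\tilde O(s)$ of $a_v$. Each $a_{uv}$ increases in $b_u$ with slope $1+o(1)$, so $b_u-b_0=\tilde O(s)$. Put $X_v=(\bar y_v,\bar h_v)$. Expanding the definition gives

$$a_{uv}-a_v=c_u-\langle X_u,X_v\rangle/\sqrt D+\tilde O(s^2),$$

where $c_u=\tilde O(s)$ does not depend on $v$.

Let $\bar X$ and $\mathcal C$ be the mean and covariance of $X_v$ under the weights $q(a_v)$. Since $\sum_vQ(a_{uv})=\sum_vQ(a_v)$, Taylor's theorem shows that the weighted mean of $a_{uv}-a_v$ is $\tilde O(s^2)$. Therefore

$$a_{uv}-a_v=-\langle X_u,X_v-\bar X\rangle/\sqrt D+\tilde O(s^2).$$

Insert this into $\hat y_u-\hat y_0$ and $\hat\rho_u-\hat\rho_0$. Using $Q'=-q$, $J'=-aq$ and $a_v=b_0+\bar h_v+\tilde O(s)$, we obtain

$$(\bar y'_u,\bar h'_u)=\mathcal CX_u+\big(\tilde O(s\theta_t^{3/2}),\ \tilde O(s\theta_t)\big).$$

By Lemma 1, the blocks of $\mathcal C$ are

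$$\mathcal C_{yy}=\Sigma^{3^t}+\tilde O(\eta\theta_t),\qquad \mathcal C_{yh}=\tilde O(\eta\sqrt{\theta_t}),\qquad \mathcal C_{hh}=\kappa_t^2\varsigma+\tilde O(\eta).$$

So $\bar y'_u=M_{t+1}y_u+\tilde O(\eta\theta_t^{3/2})$ and $\bar h'_u=\kappa_t^3\varsigma h_u+\tilde O(\eta\theta_t)$. Set $\kappa_{t+1}=\kappa_t^3\varsigma$. Since $\theta_{t+1}=\theta_t^3$, these are the required bounds once $C$ exceeds the exponent hidden in $\tilde O$. ∎

**Stability.** Condition on the variables $(y_u,h_u)$, and fix $t<t_*$. Let $\bar S_{uv}=Z_{uv}-a_{uv}$ and $\bar N_u=\{v:\bar S_{uv}\ge0\}$. Given $\omega_u$, the directions $\omega_v$ with $v\ne u$ are independent. Bernstein's inequality gives, w.h.p., for all $u$ and $0\le w\le1/L$,

$$|\bar N_u|=k+\tilde O(\sqrt k),\qquad \#\{v:|\bar S_{uv}|\le w\}\lesssim kw+\sqrt k,\qquad \frac1k\sum_{v\in\bar N_u}\bar x_v=\hat x_u+\tilde O(\sqrt{d/k}). \tag{3}$$

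Now take any configuration $x_u=\bar x_u+\xi_u$ with all $|\xi_u|\le1$. The errors may depend arbitrarily on the data. Let $N_u$ be its nearest neighbor sets and $x_u^+$ its update under (1). Up to a term depending only on $u$, the quantity $-|x_u-x_v|^2/(2\sqrt D)$ equals

$$S_{uv}=\frac{\rho_u\rho_v}D\bar S_{uv}+\frac{\langle\xi_u,\bar x_v\rangle+\langle x_u,\xi_v\rangle}{\sqrt D}-f_v,\qquad f_v=\frac{|x_v|^2-|\bar x_v|^2}{2\sqrt D}. \tag{4}$$

Here $|f_v|\le2|\xi_v|$. By (F2), every vector $\xi$ satisfies

$$|\langle\xi,\bar x_v\rangle|\lesssim\sqrt{\theta_t}\,|\xi|\quad\text{for all but $D$ users }v. \tag{5}$$

**Lemma 3 (Every user).** *Suppose $|\xi_v|\le\eta$ outside a set $B$, where $|B|/k+d/\sqrt k\le\eta\le1/d$. Then every $u$ satisfies*

$$|x_u^+-\hat x_u|\lesssim s|\xi_u|+\sqrt{\theta_t}\,\eta.$$

*Proof.* Put $w=\eta+|\xi_u|\sqrt{\theta_t/D}$. By (5), the error terms in (4) are $\tilde O(w)$ for all but $|B|+D$ users $v$. Apply (F3) with $N^\circ=\{v:S_{uv}\ge0\}$, and then (3). This gives

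$$|N_u\triangle\bar N_u|\lesssim kw. \tag{6}$$

By (2), replacing $\bar N_u$ with $N_u$ changes $\frac1k\sum\bar x_v$ by $\tilde O(\sqrt{\theta_t}\,w+D/k)$. The mean of $\xi_v$ over $N_u$ has norm at most $2\eta$. The last estimate in (3) finishes the proof. ∎

Each round rescales by about $\sqrt D$, so Lemma 3 alone loses a power of $d$ per round. The next two lemmas remove this loss. **Both assume $k\ge d^6\sqrt n$.**

Let $m=\lceil\sqrt n\rceil$ and $\ell=d^{-4}$. For vectors $W_u$ indexed by users, define the norm

$$\|W_u\|_*=\max_{|T|=m}\frac1m\sum_{u\in T}|W_u|.$$

Fewer than $m$ of the vectors have length above this norm. Let $P_u$ be the projection orthogonal to $\omega_u$. A *test array* is an array of one of two types:

- $G_{uv}=A_v$, where $A_v\in\mathbb R^d$ and $|A_v|\le1$ (this includes scalars);
- $G_{uv}=\alpha_v\sqrt DP_u\omega_v$, where $|\alpha_v|\le1$.

**Lemma 4 (Sampling).** *Either let $I=[0,\infty)$ and $\pi_v=Q(a_v)$, or let $I=[j\ell,(j+1)\ell)\subset[-s,s]$ with $j\in\mathbb Z$ and $\pi_v=\ell q(a_v)$. Put $\Pi=\sum_v\pi_v$. W.h.p., simultaneously for all these intervals and all test arrays,*

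$$\Big\|\frac1\Pi\sum_v\big(\mathbf 1\{\bar S_{uv}\in I\}-\pi_v\big)G_{uv}\Big\|_*\lesssim s.$$

*Proof.* Note that $\Pi\ge ck\ell\ge cd^2\sqrt n$.

*Centering.* For $v\ne u$ let $E_{uv}=\mathbf 1\{\bar S_{uv}\in I,\ Z_{uv}\le4L\}$. By (F1), the truncation changes nothing. By Lemma 2, $\mathbb EE_{uv}=\pi_v(1+\tilde O(s))$. Set $X_{uv}=E_{uv}-\mathbb EE_{uv}$ and $X_{uu}=0$. Replacing the coefficients in the statement by $X_{uv}$ costs $\tilde O(s)$, where we use (2) for the second type. It suffices to show that the resulting norm is $\tilde O(D^{-1/2})$.

*Duality.* Choose a set $T$ attaining the norm, and unit vectors $\zeta_u$ along the sums. For the second type, $\zeta_u\in V^\perp$ and $\zeta_u\perp\omega_u$. Exchange the sums over $u$ and $v$, and apply Cauchy–Schwarz with weights $w_v=\pi_v+\Pi/n$, which total $2\Pi$. The squared norm is at most

$$\frac2{m^2}\sum_{u,u'\in T}\zeta_u^{\mathsf T}\Gamma_{uu'}\zeta_{u'},\qquad \Gamma_{uu'}=\frac1\Pi\sum_v\frac{X_{uv}X_{u'v}}{w_v}\,\Omega_v. \tag{7}$$

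Here $\Omega_v$ is the identity for the first type and $D\omega_v\omega_v^{\mathsf T}$ for the second. The matrices $\Gamma_{uu'}$ do not depend on the coefficients $A_v,\alpha_v$.

*Diagonal terms.* Chernoff's bound gives $\sum_v|X_{uv}|=O(\Pi)$. So $\|\Gamma_{uu}\|=O(Dn/\Pi)$, and the diagonal contributes $O(Dn/(\Pi m))=O(1/d)$ to (7).

*Off-diagonal terms.* Condition on $\omega_u,\omega_{u'}$, whose inner product is $\tilde O(D^{-1/2})$. The projection of $\sqrt D\omega_v$ onto a plane has density proportional to $(1-|x|^2/D)^{(D-4)/2}$. For $|x|=O(L)$ this is the Gaussian density times $1+\tilde O(1/D)$. On that range, $(Z_{uv},Z_{u'v})$ therefore has joint density

$$q(a)q(a')\big(1+\langle\omega_u,\omega_{u'}\rangle aa'+\tilde O(1/D)\big).$$

Let $\mu_{uv}=\mathbb E[Z_{uv}E_{uv}]=\tilde O(\pi_v)$ for $v\ne u$, and $\mu_{uu}=0$. Then

$$\mathbb E[X_{uv}X_{u'v}]=\langle\omega_u,\omega_{u'}\rangle\mu_{uv}\mu_{u'v}+\tilde O(\pi_v^2/D),\qquad \mathbb E|X_{uv}X_{u'v}|=O(\pi_v^2). \tag{8}$$

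Each entry of $\Pi\Gamma_{uu'}$ is a sum of independent terms bounded by $Dn/\Pi\le\sqrt n$. Each term has variance $\tilde O(1)$, by (8) and the tail bound on the coordinates of $\omega_v$. By Bernstein's inequality, the entries of $\Gamma_{uu'}$ are within $\tilde O(\sqrt n/\Pi)=\tilde O(d^{-2})$ of their conditional means. So we may replace $\Gamma_{uu'}$ by its conditional mean, at a cost of $\tilde O(1/d)$ in operator norm.

For the second type, let $H$ project onto the span of $\omega_u,\omega_{u'}$, and put $x=\sqrt D\omega_v$. For fixed unit vectors $\zeta,\zeta'\in V^\perp$, rotational symmetry gives

$$\mathbb E[\langle\zeta,x\rangle\langle\zeta',x\rangle\mid Hx]=\langle H\zeta,x\rangle\langle H\zeta',x\rangle+\frac{D-|Hx|^2}{D-2}\big(\langle\zeta,\zeta'\rangle-\langle H\zeta,H\zeta'\rangle\big).$$

This differs from $\langle\zeta,\zeta'\rangle$ by $O\big((1+|Hx|^2)(1/D+|H\zeta||H\zeta'|)\big)$. Also

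$$\mathbb E\big[|X_{uv}X_{u'v}|(1+|Hx|^2)\big]\lesssim\pi_v^2.$$

Indeed, $|Hx|=O(L)$ when $E_{uv}=E_{u'v}=1$, and $\mathbb E[|Hx|^2\mid Z_{uv}]\le Z_{uv}^2+2$, and likewise for $u'$.

Since $|H\zeta_u|\le2|\langle\zeta_u,\omega_{u'}\rangle|$, replacing $\Omega_v$ by the identity in the conditional means changes (7) by

$$\tilde O\Big(\frac1D+\frac1{m^2}\sum_{u,u'\in T}\langle\zeta_u,\omega_{u'}\rangle^2\Big)=\tilde O(1/D).$$

The last step uses (F2) and $m\ge D$.

For both types, only the main term of (8) remains. For each $v$, (F2) gives

$$\frac1{m^2}\sum_{u\ne u'\in T}\mu_{uv}\mu_{u'v}\langle\omega_u,\omega_{u'}\rangle\langle\zeta_u,\zeta_{u'}\rangle\le\Big\|\frac1m\sum_{u\in T}\mu_{uv}\omega_u\zeta_u^{\mathsf T}\Big\|_F^2\lesssim\frac{\pi_v^2}D.$$

As $\sum_v\pi_v^2/w_v\le\Pi$, the expression (7) is $\tilde O(1/D)$. ∎

**Lemma 5 (Most users).** *Suppose $|\xi_v|\le\eta$ outside a set $B$, where $|B|\le dm$ and $d^{-3}\le\eta\le d^{-1}$. There are $A\in\mathbb R^d$ and $\alpha\in\mathbb R$, with $|A|\lesssim\sqrt{\theta_t}\,\eta$ and $|\alpha|\lesssim\eta$, such that*

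$$x_u^+=\hat x_u+A+\alpha\omega_u+\tilde O(s\sqrt{\theta_t}\,\eta)$$

*for all but $O(m)$ users $u\notin B$.*

*Proof.* Say "most $u$" for all but $O(m)$ users outside $B$. Each of $\ell$, $dm/k$, $\sqrt{d/k}$ and $\eta^2$ is at most $s\eta$.

*Shifted thresholds.* For any numbers $\gamma_v\in\ell\mathbb Z$ with $|\gamma_v|\le6\eta$, put

$$\chi^\gamma_{uv}=\mathbf 1\{\bar S_{uv}\ge0\}-\mathbf 1\{\bar S_{uv}\ge\gamma_v\}.$$

This is a combination of the indicators of $O(\eta/\ell)$ intervals from Lemma 4. The coefficients lie in $\{0,\pm1\}$, depend only on $v$, and sum to $\gamma_v/\ell$. Absorb them into the test array and use the triangle inequality. For every test array,

$$\Big\|\frac1k\sum_v\big(\chi^\gamma_{uv}-q(a_v)\gamma_v\big)G_{uv}\Big\|_*\lesssim s\eta. \tag{9}$$

*The neighbor sets.* Let $f^\circ,\xi^\circ$ agree with $f,\xi$ outside $B$ and vanish on $B$. Choose $\beta$ so that $\sum_vq(a_v)(f_v^\circ+\beta)=0$. Let $\gamma_v$ be $f_v^\circ+\beta$ rounded to $\ell\mathbb Z$, and set $N'_u=\{v:\bar S_{uv}\ge\gamma_v\}$. By (3) and (9), $|N'_u|=k+\tilde O(ks\eta)$ for most $u$.

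By (5), the bound $|\langle\bar x_u,\xi_v^\circ\rangle|\lesssim\sqrt{\theta_t}\eta$ fails for at most $nD$ pairs. So for most $u$ it fails for at most $Dm$ users $v$. Apply (5) also to $\xi_u$. For most $u$, the middle term of (4) is then $\tilde O(s\eta)$ for all but $O(dm)$ users $v$.

Apart from those users, $\{v:S_{uv}\ge\beta\}$ and $N'_u$ can differ only where $\gamma_v-w\le\bar S_{uv}<\gamma_v+w$, for a suitable $w=\tilde O(s\eta)$ in $\ell\mathbb Z$. Apply (9) to $\gamma+w$ and $\gamma-w$ with a constant test array. For most $u$, the number of such $v$ is $\tilde O(ks\eta)$. Now (F3) gives $|N_u\triangle N'_u|\lesssim ks\eta$. By (2) and (3),

$$\frac1k\sum_{v\in N_u}\bar x_v=\hat x_u-\frac1k\sum_v\chi_{uv}^\gamma\bar x_v+\tilde O(s\sqrt{\theta_t}\,\eta). \tag{10}$$

*The correction.* Decompose

$$\bar x_v=\bar y_v+\rho_vP_u\omega_v+(\rho_vZ_{uv}/\sqrt D)\,\omega_u.$$

By (3), $\chi^\gamma_{uv}$ is nonzero for $\tilde O(k\eta)$ users $v$. For these users, $\rho_vZ_{uv}/\sqrt D=a_v+\tilde O(s)$. Apply (9) to the three components. For most $u$,

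$$\frac1k\sum_v\chi^\gamma_{uv}\bar x_v=A_1+P_uA_2+\alpha_1\omega_u+\tilde O(s\sqrt{\theta_t}\,\eta),$$

where

$$(A_1,A_2,\alpha_1)=\frac1k\sum_vq(a_v)\gamma_v\,(\bar y_v,\ \rho_v\omega_v,\ a_v).$$

We have $|A_1|\lesssim\sqrt{\theta_t}\eta$ and $|\alpha_1|\lesssim\eta$. By (2), $|A_2|\lesssim\eta$. By (F2), $P_uA_2=A_2+\tilde O(s\eta)$ for most $u$.

Finally, use (6) and then Lemma 4 with $I=[0,\infty)$. For most $u$,

$$\frac1k\sum_{v\in N_u}\xi_v=\frac1k\sum_{v\in\bar N_u}\xi_v^\circ+\tilde O(\eta^2+|B|/k)=A_3+\tilde O(s\eta),$$

where $A_3=\frac1k\sum_vQ(a_v)\xi_v^\circ$ has norm at most $\eta$. Add this to (10), and take $A=A_3-A_1-A_2$ and $\alpha=-\alpha_1$. ∎

**Proof of Theorem 3.** By Lemma 2, it suffices to show that for each $t\le t_*$ some homothetic image of $\phi^{(t)}$ is within $d^{-1/2}$ of $\bar x$ at every user. At $t=0$ the two coincide.

Suppose first that $k\ge d^{2\log\log d}$. Apply Lemma 3 with $B=\emptyset$ and rescale by $\sqrt D/\hat\rho_0$. The error bound grows by a factor of at most $d$ per round, so it is at most $d^{t+1}/\sqrt k$ in round $t$. Since $t_*\le0.92\log\log d$ for large $d$, it stays below $1/d$.

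Now suppose that $k\ge d^6\sqrt n$. Put $\eta_0=d^{-3}$ and $\eta_{t+1}=L^C\theta_t^{3/2}\eta_t$. Since $\prod_{t<t_*}\theta_t\le d^{3/4}$, we have $\eta_t\le d^{-15/8+o(1)}$ for $t\le t_*$. We claim that in round $t$ all errors are at most $d\eta_t$, and all but $O(tm)$ are at most $\eta_t$.

Assume this in round $t<t_*$. Take $A,\alpha$ from Lemma 5 and apply the homothety

$$x\mapsto\frac{\sqrt D}{\hat\rho_0+\alpha}\,(x-A-\hat y_0).$$

It sends $\hat x_u+A+\alpha\omega_u$ to $\lambda\bar y'_u+(\sqrt D+\lambda\bar h'_u)\omega_u$, where $\lambda=\hat\rho_0/(\hat\rho_0+\alpha)=1+\tilde O(\eta_t)$. This point is within $\tilde O(\theta_t^{3/2}\eta_t)$ of $\bar x'_u$.

By Lemma 5, the new error is $\tilde O(\theta_t^{3/2}\eta_t)$ outside the old exceptional set and $O(m)$ further users. By Lemma 3 and the bounds on $A$ and $\alpha$, it is $\tilde O(d\theta_t\eta_t)$ for every user. For large $C$ this proves the claim, and $d\eta_t\le d^{-1/2}$. ∎

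**The critical round.** For Theorem 1 take $\delta=0.01$. For Theorem 2 take $\delta=\min\{0.01,\varepsilon/10\}$. Write

$$\Theta=\theta_{t_*},\qquad \kappa=\kappa_{t_*},\qquad \nu=2\sqrt D/\Theta,\qquad \Lambda=\min\{1,1/\nu\}\ge d^{-\delta}/2.$$

From now on, all positions are measured in the fixed coordinates $\Psi_{t_*}(\cdot)/\sqrt\Theta$. Let $x_u$ be the position in round $t_*$. Define $Y_u$ and a set $\mathcal Y$ as follows.

- For Theorem 1, $Y_u=y_u/\sqrt\theta$ and $\mathcal Y=[-R,R]$, where $R$ is any fixed positive number.
- For Theorem 2, $Y_u=M_{t_*}\Delta z_u/\sqrt\Theta$ and $\mathcal Y$ is its finite support.

In both cases the $Y_u$ are i.i.d. and independent of $(h,\omega)$, and

$$\Pr[|Y-y|\le\varrho]\ge c\varrho\qquad\text{for }y\in\mathcal Y,\ 0<\varrho\le1. \tag{11}$$

By Theorem 3, the component of $x_u$ in $V$ is $Y_u+O(\eta)$, and for $v\ne u$,

$$|x_u-x_v|^2=c_u+|Y_u-Y_v|^2+\nu(\kappa h_v-Z_{uv})+O(\eta), \tag{12}$$

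where $c_u$ does not depend on $v$. Up to factors $d^{o(1)}$, the error has three sources. They are $\Theta^{1/3}/\sqrt d$ from $V$ (absent if $t_*=0$), $\Theta^{-1/3}$ from $V^\perp$, and, for Theorem 2, $d^{-\varepsilon}$ from the noise in $y_u$. So we can always take $\eta=d^{-\delta+o(1)}$. If $\Theta\le d^{1/2+\delta}$, we can take $\eta=d^{-9\delta}$.

Let $Y_u^+$ be the component in $V$ of the position of $u$ in round $t_*+1$.

**Lemma 6 (Critical round).** *Fix $\varrho\in(0,1]$. There is $c>0$ such that w.h.p. the following hold.*

*(a) In every round $t>t_*$, every position has a component in $V^\perp$ of norm at most $d^{-0.24}$.*

*(b) If $Y_u,Y_v\in\mathcal Y$ and $|Y_u-Y_v|\ge\varrho$, then $\langle Y_u-Y_v,\,Y_u^+-Y_v^+\rangle\ge c\Lambda$.*

*(c) If $Y_u=Y_v\in\mathcal Y$, then $|Y_u^+-Y_v^+|=o(\Lambda)$, uniformly in $u,v$.*

*Proof.* By (2), the mean of any $k$ of the vectors $(\sqrt D+\kappa h_v)\omega_v$ is $\tilde O(1)$. After division by $\sqrt\Theta$, this and the remainder in Theorem 3 contribute at most $d^{-0.245+o(1)}$ in $V^\perp$. This proves (a) in round $t_*+1$, and averaging preserves it.

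Suppose $\Theta>d^{1/2+\delta}$, so that $\nu\le2d^{-\delta}$ and $\Lambda=1$. If $Y_u\in\mathcal Y$, then (11), Chernoff's bound and $k\le n/d$ give at least $k$ other users with $|Y_v-Y_u|\le d^{-1/2}$. By (12), every neighbor $v$ of $u$ has $|Y_v-Y_u|=o(1)$. Hence $Y_u^+=Y_u+o(1)$, which gives (b) and (c).

Now suppose $\Theta\le d^{1/2+\delta}$, so that $d^{-\delta}\le\nu\le2d^\delta$. Rounding $\kappa$ to a multiple of $1/d$ preserves (12). A union bound then lets us treat $\kappa$ as deterministic. For $y\in\mathcal Y$ define

$$W_y=\frac{b(y)-|Y-y|^2}\nu,\qquad \psi_y=\frac nkF_\kappa(W_y),\qquad \mathfrak m(y)=\mathbb E[Y\psi_y],$$

where $b(y)$ is chosen so that $\mathbb E\psi_y=1$.

Condition on the data of a user $u$ with $Y_u\in\mathcal Y$. Let

$$N'=\{v\ne u:\ |Y_u-Y_v|^2+\nu(\kappa h_v-Z_{uv})\le b(Y_u)\}.$$

Bernstein's inequality gives $|N'|=k+\tilde O(\sqrt k)$ and $\frac1k\sum_{v\in N'}Y_v=\mathfrak m(Y_u)+\tilde O(k^{-1/2})$.

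For every real $a$ and $0\le w\le1/L$, we have $\Pr[|Z-a|\le w]\lesssim wQ(a)+n^{-2}$. Applying this given $(Y_v,h_v)$ shows that only $\tilde O(k\eta/\nu)$ users are within $O(\eta)$ of the threshold defining $N'$. By (12) and (F3),

$$Y_u^+=\mathfrak m(Y_u)+\tilde O(\eta+\eta/\nu)=\mathfrak m(Y_u)+o(\Lambda).$$

This proves (c), and reduces (b) to the same inequality for $\mathfrak m$.

By (11),

$$1/d\ge k/n\ge\Pr[|Y-y|^2\le\nu]\,F_\kappa(b(y)/\nu-1)\ge cd^{-\delta}F_\kappa(b(y)/\nu-1).$$

Since $Z$ is asymptotically normal and $h$ is tight, $b(y)/\nu\to-\infty$ uniformly on $\mathcal Y$. So $F_\kappa(W_y)\le1/2$, and (F4) applies.

Take $y,y'\in\mathcal Y$ with $|y-y'|\ge\varrho$, and assume by symmetry that $b(y)\ge b(y')$. The difference $\nu(W_y-W_{y'})$ equals $2\langle y-y',Y\rangle$ plus a constant. Thus

$$2\langle y-y',\,\mathfrak m(y)-\mathfrak m(y')\rangle=\nu\,\mathbb E[(W_y-W_{y'})(\psi_y-\psi_{y'})].$$

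The integrand is nonnegative. On the event $E=\{|Y-y|\le\varrho/4\}$ we have $\nu(W_y-W_{y'})\ge\varrho^2/2$, so (F4) gives $\psi_{y'}\le e^{-c\varrho^2/\nu}\psi_y$.

Both $\psi_y$ and $\mathbf 1_E$ are nonincreasing functions of $|Y-y|$. They are therefore nonnegatively correlated, and $\mathbb E[\psi_y\mathbf 1_E]\ge\Pr[E]\ge c\varrho$. The right side above is thus at least $c\varrho^3(1-e^{-c\varrho^2/\nu})$, which is at least a positive constant times $\Lambda$. ∎

**Proof of Theorem 1.** *Before the critical round.* For $t<t_*$ we have $\theta_t\le d^{0.49}$. By Theorem 3, (F1) and $|e_i|\le d^{-1/3}$, coordinate $i$ of $\Psi_t(\phi_u^{(t)})$ equals $\sqrt D\omega_{ui}+o(1)$, uniformly in $t,u,i$.

For each $i$, the variables $\sqrt D\omega_{ui}$ are i.i.d., have uniformly bounded density, and are independent of the $z_u$. So in expectation the $o(1)$ errors affect a vanishing fraction of the pairs. The law of large numbers for pairs gives $\mathbb E\max_{t<t_*}|\mathrm{AUC}_i-1/2|\to0$, uniformly in $i$. Averaging over $i$ proves the first limit.

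*After the critical round.* In a round $t>t_*$, sort the coordinates along $e$ as $X_{(1)}\le\dots\le X_{(n)}$. Clip all indices to $[1,n]$, and put $\beta=2d^{-0.24}$. By Lemma 6(a), every neighbor of the user of rank $j$ has its coordinate in $[X_{(j-k)}-\beta,\ X_{(j+k)}+\beta]$. Otherwise $k$ users would be strictly closer.

These intervals have mean length $O(kL/n+\beta)=O(\beta)$, because their sum telescopes and the coordinates have range $O(L)$. So the mean distance traveled along $e$ between rounds $t_*+1$ and $d^{1/5}$ is $O(d^{-0.04})$. Since $\Lambda\ge d^{-0.01}/2$, all but $o(n)$ users travel a distance $o(\Lambda)$.

Consider the pairs with $|Y_u|,|Y_v|\le R$ and $|Y_u-Y_v|\ge\varrho$. By Lemma 6(b), all but $o(n^2)$ of them are ordered along $e$ as $y_u,y_v$ are, with margin at least $c\Lambda$, throughout these rounds. For such a pair, let $\zeta$ be the difference of their components in $V^\perp$. Label $i$ orders the pair as $e_iy_u,e_iy_v$ unless $|\zeta_i|\ge c\Lambda|e_i|$. The exceptional labels have total weight at most $\beta^2/(c\Lambda)^2=o(1)$.

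Now let $R\to\infty$ and $\varrho\to0$. Uniformly over these rounds, the AUC is within $o(1)$ of the fraction of pairs with $z_u>z_v$ that also have $y_u>y_v$. Since $y_u$ is $\Delta z_u$ plus an independent standard normal variable, this fraction tends to $\mathrm{AUC}^*$.

*Optimality.* When the parameters are known, the posterior of $(z_u,z_v)$ depends only on $(y_u,y_v)$. For $a>b$, the likelihood ratio of $(a,b)$ to $(b,a)$ is $\exp(\Delta(a-b)(y_u-y_v))$, and the prior is symmetric. So ordering by $y$ maximizes the probability of ordering each pair correctly, for each label. The number of pairs with $z_u\ne z_v$ is concentrated and of order $n^2$, so the bound on the expected AUC follows. ∎

**Proof of Theorem 2.** Here $\theta\ge cd^{2\varepsilon}$, so $t_*$ is bounded by a constant. The eigenvalues of $\Sigma/\theta$ and the ratio $\Delta/\sqrt\theta$ are bounded above and below by positive constants. Hence the values of

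$$Y=(\Sigma/\theta)^{(3^{t_*}-1)/2}\,\Delta z/\sqrt\theta$$

are bounded, and distinct communities have values at distance at least some fixed $\varrho>0$.

By Lemma 6, in round $t_*+1$ each community has diameter $o(\Lambda)$, while the convex hulls of different communities are at distance at least $c\Lambda$. W.h.p. each community has at least $cn\ge k$ members. So every user's neighbors lie in her own community, and she moves within its convex hull. The hulls are therefore nested, and by induction the same bounds hold in every later round. ∎
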